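\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\CVaR}{\operatorname{CVaR}}

\title{Distributionally Robust Data-Driven Predictive Control with History-Conditional Guarantees under Noise with a Gaussian Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove finite-sample guarantees for distributionally robust data-driven predictive control that hold conditionally on everything the controller has measured. The plant is an unknown observable linear system with $n$ states, $p$ outputs and i.i.d.\ noise of unknown distribution. For $N$ samples and horizon $T_f$, Urkmez and Heshmati-Alamdari give a Wasserstein radius that decays no faster than $N^{-1/(pT_f)}$, and their analysis ignores the dependence of the prediction error on past outputs. We replace their scenarios by samples from a learned nonlinear filter. We assume that the noise has a Gaussian component satisfying a rank condition, which dither supplies on any stabilizable plant. We also need a predictor with error $O(N^{-1/2})$, which we construct for controllable plants with finite noise variance from a randomly excited, mean-square bounded experiment. At each step after a short warm-up, the ball then contains the true conditional output distribution for all input plans, with prescribed probability. Relative to the size of the measured signals, its radius is $\tilde O(N^{-1/2})$ under an exponential moment and $\tilde O(N^{-(q-1)/(2q+n+2p)})$ under a $q$th moment. The first rate is optimal up to logarithms. Without a Gaussian component, no uniformly vanishing radius exists. The online problem remains convex, while the offline step is an exhaustive search.
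\end{abstract}

\section{Introduction}

Data-Driven Predictive Control (DDPC) computes control actions from recorded trajectories. Subspace Predictive Control (SPC) \cite{spc} fits a predictor to the record, and Data-Enabled Predictive Control \cite{deepc} works with its Hankel matrix. When the plant is noisy, a bound on the expected cost or on the risk of violating a constraint also requires the distribution of the prediction error, which is rarely known.

Distributionally robust formulations address this by optimizing against a Wasserstein ball \cite{drdeepc}. Urkmez and Heshmati-Alamdari \cite{source} build the ball from the SPC residuals of a single trajectory. Their main result \cite[Theorem~3]{source} certifies the expected cost and a Conditional Value-at-Risk (CVaR) constraint. It has three limitations. The radius decays no faster than $N^{-1/(pT_f)}$. It contains an assumed bound on the least-squares error, which need not vanish because the regressors are noisy. Finally, the proof treats the future output as the prediction plus an error drawn from its unconditional distribution. The error and the past outputs share noise terms, so this is not the distribution that the controller faces. Section~\ref{sec:example} shows that the conclusion can fail for the conditional distribution.

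Other results cover parts of this problem. Radii of order $N^{-1/2}$ certify unconditional expectations from independent samples \cite{gao}. Residual-based ambiguity sets \cite{kannan} use errors that are independent of the covariates. Conditional predictions are available for Gaussian behaviors \cite{sasfi}, and conditional chance constraints for autoregressive plants with i.i.d.\ sub-Gaussian equation errors \cite{teutsch}. Nonparametric conditional ambiguity sets \cite{trim} allow general dependence, but their rates deteriorate with the dimension of the conditioning variable, which here is a growing history. The closest statistical result is that of Han, Jiang and Wu \cite{han}, who predict uncontrolled hidden Markov models with finitely many states at a nearly parametric rate. We know of no such result for a continuous-state plant with an unknown, nonparametric noise distribution under arbitrary feedback.

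This paper makes three contributions. (i) For noise with a Gaussian component and a predictor with error $O(N^{-1/2})$, we extend the conclusions of \cite[Theorem~3]{source} to the conditional distribution given the whole history. The exponent of $N$ in the radius does not depend on either horizon, and it is $1/2$ under an exponential moment (Theorem~\ref{thm:main}, Corollary~\ref{cor:rates}). Lemma~\ref{lem:iv} supplies the predictor for controllable plants and suitable experiments. (ii) With such a predictor but no Gaussian component, we obtain a horizon-independent exponent for the unconditional distribution treated in \cite{source} (Theorem~\ref{thm:shift}). (iii) We show that the exponent $1/2$ cannot be improved and that the Gaussian component cannot simply be dropped from (i) (Theorem~\ref{thm:lower}). These gains require a new center for the ball, for which we do not give an efficient offline algorithm.

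\subsection{Notation}
Stacking is denoted by $\col$, and $z_{[i,j]}=\col(z_i,\dots,z_j)$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $d_W$ for the 1-Wasserstein distance, $\TV$ for total variation, and $\mathcal L(\cdot)$ for a distribution. The constant $c\ge1$ may change between lines. It may depend on the plant, the noise distribution and the horizons, but never on $N$, the time $k$, the risk level $\alpha$, the truncation level $R$ or the controller. The symbol $\tilde O$ hides such constants, the dependence on $\alpha$, and powers of $\log N$.

\section{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $y_k\in\R^p$ and unknown matrices. The vectors $\col(w_k,v_k)$ are i.i.d.\ with an unknown distribution that has a finite moment of some order $q>1$. They need not have zero mean, and $A$ need not be stable.

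\begin{Assumption}\label{as:obs}
$(A,C)$ is observable, and the past horizon $\ell:=T_p$ is at least $n$.
\end{Assumption}

Let $\phi_k=\col(u_{[k-\ell,k]},y_{[k-\ell,k-1]})$, and let $V$ be the subspace of values that $\phi_k$ takes on noise-free trajectories. On these trajectories $y_k$ is a linear function of $\phi_k$. Extending this function by zero on $V^\perp$ defines a matrix $\Theta$, the minimum-norm one-step predictor. With noise,
\begin{equation}\label{eq:onestep}
y_k=\Theta\phi_k+\xi_k,\qquad \xi_k=\sum_{j=0}^{\ell}G_j\col(w_{k-j},v_{k-j}),
\end{equation}
for fixed matrices $G_j$ (see Appendix~\ref{app:floor}). Put $u_f=u_{[k,k+T_f-1]}$, $y_f=y_{[k,k+T_f-1]}$, $m_f=\col(u_{[k-\ell,k-1]},y_{[k-\ell,k-1]},u_f)$ and $d=pT_f$. Iterating \eqref{eq:onestep} gives a representation of the form used in \cite{source},
\begin{equation}\label{eq:multi}
y_f=Km_f+\Lambda X_k,\qquad X_k=\xi_{[k,k+T_f-1]}.
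\end{equation}
The entries of $K$ and $\Lambda$ are polynomials in those of $\Theta$, and $\Lambda$ is unit lower triangular.

The offline data $\mathcal D$ contain one trajectory $\{u_j^d,y_j^d\}_{j=1}^T$. Online operation starts at time $0$. The online noise is independent of $\mathcal D$, $x_0$ and the controller's random numbers. Let $\F_k$ be generated by $\mathcal D$ and by all inputs, outputs and random numbers before time $k$. The input $u_k$ may be any measurable function of this information and of fresh random numbers.

\begin{Assumption}\label{as:gauss}
$\col(w_k,v_k)=\omega_k+\Gamma g_k$, where $\{\omega_k\}$ is i.i.d.\ and $\{g_k\}$ is an independent i.i.d.\ standard Gaussian sequence. With $\Gamma=\col(\Gamma_w,\Gamma_v)$, the matrices
\[
\Gamma_v\quad\text{and}\quad\begin{bmatrix}A-zI&\Gamma_w\\ C&\Gamma_v\end{bmatrix},\qquad z\in\mathbb C,\ |z|\ge1,
\]
have full row rank.
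\end{Assumption}

The Gaussian component may be arbitrarily small, and $\omega_k$ may be discrete or singular. The rank condition holds if $\Gamma\Gamma^\top\succ0$. It also holds if $A$ is Schur stable, $\Gamma_w=0$ and $\Gamma_v\Gamma_v^\top\succ0$. Remark~\ref{rem:dither} shows how to enforce it.

\subsection{Distributionally Robust Formulation}

Let $Q_k=\mathcal L(X_k\mid\F_k)$. For a plan $u_f$, the \emph{conditional distribution} $\PP_{k,u_f}$ is the image of $Q_k$ under $x\mapsto Km_f+\Lambda x$. It describes the outputs that the plan would produce, given the history. The proof in \cite{source} concerns instead the \emph{shifted distribution} $\PP^\circ_{m_f}$, the image of $\mathcal L(X_k)$ under the same map.

For $\beta\in(0,1)$, let $\CVaR_Q(h)=\inf_{\tau}\{\tau+\beta^{-1}\E_Q(h-\tau)_+\}$. Let $\mathcal B_\varepsilon$ be the closed $d_W$-ball of radius $\varepsilon$ around an estimate $\hat\PP_{k,u_f}$. We consider
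\begin{equation}\label{eq:dr}
\min_{u_f\in\mathcal U}\ f_1(u_f)+\sup_{Q\in\mathcal B_\varepsilon}\E_Q f_2
\quad\text{s.t.}\quad \sup_{Q\in\mathcal B_\varepsilon}\CVaR_Q(h)\le0.
\end{equation}
As in \cite{source}, the output cost $f_2$ and the constraint function $h$ are convex and Lipschitz, with constants $L_{\rm obj},L_{\rm con}>0$. We use order one because the tractable program of \cite{source} depends on the Wasserstein order only through the choice of norm.

\subsection{Ambiguity Set Construction}\label{sec:construction}

We learn the distribution of a single noise vector and use it to condition on past residuals. Put $\bar p=p(\ell+1)$. For a distribution $\nu$ on $\R^{\bar p}$ and $\sigma>0$, consider the process
\begin{equation}\label{eq:model}
\sum_{j=0}^{\ell}e^{(j)}_{k-j}+\sigma\eta_k,\qquad e_k=\col(e_k^{(0)},\dots,e_k^{(\ell)})\sim\nu,
\end{equation}
where all $e_k$ and $\eta_k$ are independent and $\eta_k$ is standard Gaussian in $\R^p$.

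\begin{Lemma}\label{lem:floor}
Under Assumptions~\ref{as:obs} and~\ref{as:gauss}, there is $\sigma\in(0,1]$ such that $\mathcal T\mathcal T^\top\succeq\sigma^2I$ for every finite block lower triangular Toeplitz matrix $\mathcal T$ with first block column $G_0\Gamma,\dots,G_\ell\Gamma,0,\dots$. For any such $\sigma$, the process $\{\xi_k\}$ is distributed as \eqref{eq:model} with some $\nu=\mu$. The distribution $\mu$ is that of a linear function of $\omega_k$ and an independent Gaussian vector, and it is carried by a subspace of dimension at most $s:=n+2p$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:floor}.
\end{proof}

The design uses $n$ and one such $\sigma$, which is fixed except in Theorem~\ref{thm:shift}. Any smaller positive value is also admissible. Take $N\ge3$ and a truncation level $1\le R\le\sigma N$. Set
\[
\lambda=\lceil\log^2N\rceil,\quad t=\lambda\ell,\quad L=t+T_f,\quad \bar d=pL,\quad T=N+L+\ell-1.
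\]
Let $P_\nu$, with density $p_\nu$, be the distribution of $L$ consecutive terms of \eqref{eq:model}. Let $P_\nu(\cdot\mid z)$ be the conditional distribution of the last $T_f$ terms when the first $t$ equal $z$.

\emph{Residuals.} Let $\hat\Theta$ be an offline estimate of $\Theta$, and let $\hat K,\hat\Lambda$ be the corresponding matrices in \eqref{eq:multi}. Compute $\hat\xi_j=y_j-\hat\Theta\phi_j$, both offline and online. Let $\hat P_N$ be the empirical distribution of the $N$ columns of the depth-$L$ Hankel matrix of the offline residuals.

\emph{Candidates.} Put $\sigma'=\sigma/\sqrt{\ell+1}$ and $S=\lceil(2\lambda\sqrt{\bar p})^{\bar p}(1+R/\sigma')^s\rceil$. The finite set $\mathcal C$ consists of the distributions with at most $S$ atoms, located in $(\sigma'/N)\mathbb Z^{\bar p}$ and of norm at most $R$, whose weights are multiples of $1/(SN)$.

\emph{Selection.} With $\Omega=\lambda/\sigma$, define a kernel on $\R$ and test functions on $\R^{\bar d}$ by
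\[
\kappa(x)=\frac{\sin((\bar d+1)\Omega x)\sin(\bar d\,\Omega x)}{\pi\bar d\,\Omega x^2},\qquad
\psi_{\nu\nu'}=\kappa^{\otimes\bar d}*\operatorname{sign}(p_\nu-p_{\nu'}).
\]
Let $\|P\|_*=\max_{\nu,\nu'\in\mathcal C}|\int\psi_{\nu\nu'}\,dP|$ and choose
\begin{equation}\label{eq:select}
\hat\nu\in\operatorname*{arg\,min}_{\nu\in\mathcal C}\|\hat P_N-P_\nu\|_*.
\end{equation}
This is a minimum-distance estimator in the sense of Yatracos \cite{yatracos}. Smoothing the tests lets us estimate $\Theta$ and $\mu$ from the same data.

\emph{Center.} For $k\ge t+\ell$, put $Z_k=\xi_{[k-t,k-1]}$ and $\hat Z_k=\hat\xi_{[k-t,k-1]}$. Let $\Pi$ be the projection onto the ball of radius $R$ in $\R^d$. The center $\hat\PP_{k,u_f}$ is the distribution of
\begin{equation}\label{eq:center}
\hat Km_f+\hat\xi_f,\qquad \hat\xi_f=\hat\Lambda\,\Pi(X),\quad X\sim P_{\hat\nu}(\cdot\mid\hat Z_k).
\end{equation}
Under $\hat\nu$, the process \eqref{eq:model} is a hidden Markov model with at most $S^{\ell+1}$ states. Hence $X$ can be sampled exactly by the forward recursion.

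\section{Main Results}

\subsection{Tractable Reformulation}

At time $k$, draw $N$ independent copies $\hat\xi_f^{(i)}$ of $\hat\xi_f$. Define the sampling margin
\[
\varepsilon_0(\alpha,m_f)=4R\|\hat\Lambda\|N^{-1/2}\big(d\log(12N/\alpha)+\|\hat Km_f\|_1\big).
\]
With $\bar\varepsilon=\varepsilon+\varepsilon_0$, the controller solves the program of \cite[Theorem~1]{source} with the new scenarios:
\begin{equation}\label{eq:program}
\begin{aligned}
\min_{u_f\in\mathcal U,\,\tau}\quad&\hat J(u_f):=f_1(u_f)+\frac1N\sum_{i=1}^Nf_2(\hat Km_f+\hat\xi_f^{(i)})+L_{\rm obj}\bar\varepsilon\\
\text{s.t.}\quad&-\tau\beta+L_{\rm con}\bar\varepsilon+\frac1N\sum_{i=1}^N\big(\tau+h(\hat Km_f+\hat\xi_f^{(i)})\big)_+\le0.
\end{aligned}
\end{equation}
The radii below are convex in $u_f$, so \eqref{eq:program} is convex when $f_1$ and $\mathcal U$ are.

\begin{Theorem}\label{thm:tract}
Let $\hat Q$ be the empirical distribution of the points $\hat Km_f+\hat\xi_f^{(i)}$. With probability at least $1-\alpha$ over the scenarios, all $u_f$ and all $Q\in\mathcal B_\varepsilon$ satisfy
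\[
|\E_Qf_2-\E_{\hat Q}f_2|\le L_{\rm obj}\bar\varepsilon,\qquad
|\CVaR_Q(h)-\CVaR_{\hat Q}(h)|\le L_{\rm con}\bar\varepsilon/\beta.
\]
On this event, every plan feasible for \eqref{eq:program} is feasible for \eqref{eq:dr}, and $\hat J$ is an upper bound on the objective of \eqref{eq:dr}.
\end{Theorem}
\begin{proof}
This is a standard sample-average argument, given in Appendix~\ref{app:tract}.
\end{proof}

\subsection{Finite-Sample Guarantee}

The next assumption is the one-step counterpart of \cite[Assumption~2]{source}, with an arbitrary estimator in place of least squares.

\begin{Assumption}\label{as:pred}
At the risk level under consideration, $\PP\{\|\Theta-\hat\Theta\|\le\gamma(\alpha)\}\ge1-\alpha$ for some $\gamma(\alpha)\le1$.
\end{Assumption}

The classical method of instrumental variables \cite{iv} meets it with a vanishing $\gamma$.

\begin{Lemma}\label{lem:iv}
Let Assumption~\ref{as:obs} hold, let $(A,B)$ be controllable, and let $q\ge2$. Suppose that $u_j^d=\bar u_j+\zeta_j$, where $\bar u_j$ is a function of earlier inputs and outputs, and $\{\zeta_j\}$ is a recorded i.i.d.\ standard Gaussian sequence independent of the noise and the initial state. Suppose also that $\sup_j\E(\|x_j^d\|^2+\|u_j^d\|^2)<\infty$. Then the estimator \eqref{eq:iv} satisfies Assumption~\ref{as:pred} with $\gamma(\alpha)=O(N^{-1/2})$, for each fixed $\alpha$ and all large $N$.
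\end{Lemma}
\begin{proof}
See Appendix~\ref{app:iv}.
\end{proof}

Two further errors must be controlled. We use $\hat\nu$ in place of $\mu$, and we condition on $t$ residuals in place of the whole history. Define the observed signal sizes
\[
\Psi_N=\Big(\frac1N\sum_{j=\ell+1}^{T}\|\phi_j^d\|^2\Big)^{1/2},\qquad
\Phi_k=\Big(\frac1t\sum_{j=k-t}^{k-1}\|\phi_j\|^2\Big)^{1/2}.
\]

\begin{Lemma}\label{lem:learn}
Suppose that the true offline residuals are distributed as \eqref{eq:model}, with $\nu=\mu$ carried by a subspace of dimension at most $s$. With probability at least $1-\alpha$,
\[
\TV(P_{\hat\nu},P_\mu)\le c\log^c(N/\alpha)\Big[\frac{(R/\sigma)^{s/2}}{\sqrt N}+\mu(\|e\|>R)+\frac{\|\Theta-\hat\Theta\|\Psi_N}{\sigma}\Big].
\]
Here $c$ depends only on $s,p,\ell,T_f$. The bound also holds if the construction uses $t=0$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:learn}.
\end{proof}

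\begin{Lemma}\label{lem:forget}
Under Assumptions~\ref{as:obs} and~\ref{as:gauss}, for every controller and every $k\ge t+\ell$,
\[
\E\big[\TV\big(Q_k,P_\mu(\cdot\mid Z_k)\big)\,\big|\,\mathcal D\big]\le ce^{-\lambda/c}.
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:forget}.
\end{proof}

The tails of the noise enter through $\theta(R)=R\,\mu(\|e\|>R)+\E(\|X_k\|-R)_+$.

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{as:obs}--\ref{as:pred}, there is a constant $c$ with the following property. For $\alpha\in(0,1)$, let
\begin{equation}\label{eq:radius}
\varepsilon(\alpha,m_f)=\frac{c\log^c(N/\alpha)}{\alpha}\Big[\gamma(\tfrac\alpha4)\big(\|m_f\|+R^2(1+\Psi_N+\Phi_k)\big)+\frac{R^{1+s/2}}{\sqrt N}+\theta(R)\Big].
\end{equation}
Fix any controller and any $k\ge t+\ell$. With probability at least $1-\alpha$ over the offline data, the online history and the scenarios,
\begin{equation}\label{eq:contain}
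d_W(\PP_{k,u_f},\hat\PP_{k,u_f})\le\varepsilon(\alpha,m_f)\quad\text{for all }u_f,
\end{equation}
and every $u_f^\star$ feasible for \eqref{eq:program} with $\bar\varepsilon=\varepsilon(\alpha,m_f)+\varepsilon_0(\alpha/4,m_f)$ satisfies
\begin{equation}\label{eq:cert}
f_1(u_f^\star)+\E_{\PP_{k,u_f^\star}}f_2\le\hat J(u_f^\star),\qquad \CVaR_{\PP_{k,u_f^\star}}(h)\le0.
\end{equation}
\end{Theorem}

\begin{proof}
Write $\gamma=\gamma(\alpha/4)$. We exclude the three events on which Assumption~\ref{as:pred}, Lemma~\ref{lem:learn} and Theorem~\ref{thm:tract} fail at level $\alpha/4$.

\emph{Conditioning on the true residuals.} The pair $(Z_k,X_k)$ has distribution $P_\mu$ and is independent of $\mathcal D$. Let $\tilde P$ have the $Z$-marginal of $P_\mu$ and the conditional distribution of $P_{\hat\nu}$. Then
\[
\E\big[\TV(P_\mu(\cdot\mid Z_k),P_{\hat\nu}(\cdot\mid Z_k))\mid\mathcal D\big]=\TV(P_\mu,\tilde P)\le2\TV(P_\mu,P_{\hat\nu}),
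\]
because $\TV(\tilde P,P_{\hat\nu})$ is the distance between the two $Z$-marginals. Put
\[
Y=\E_{Q_k}(\|X\|-R)_++2R\,\TV(Q_k,P_{\hat\nu}(\cdot\mid Z_k)).
\]
Since $\lambda\ge\log^2N$, the bound in Lemma~\ref{lem:forget} is at most $c/N$. Markov's inequality, conditionally on $\mathcal D$, shows that outside a fourth event of probability at most $\alpha/4$,
\begin{equation}\label{eq:Y}
Y\le\frac4\alpha\big[\theta(R)+cR/N+4R\,\TV(P_\mu,P_{\hat\nu})\big].
\end{equation}

\emph{Passing to the estimated residuals.} Under $P_{\hat\nu}$, past and future are independent given the hidden sequence $e$. Given $e$, the past is Gaussian with covariance $\sigma^2I$ and a mean $\bar z(e)$ of norm at most $(\ell+1)R\sqrt t$. The posterior of $e$ given $z$ is therefore proportional to its prior times
\[
\exp\big(\sigma^{-2}(z^\top\bar z(e)-\tfrac12\|\bar z(e)\|^2)\big).
\]
The gradient in $z$ of the posterior probability of a set $\mathcal A$ is $\sigma^{-2}\operatorname{Cov}(1_{\mathcal A},\bar z(e)\mid z)$. Its norm is at most $\sigma^{-2}(\ell+1)R\sqrt t$. Since $\|Z_k-\hat Z_k\|\le\gamma\sqrt t\,\Phi_k$,
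\begin{equation}\label{eq:lip}
\TV\big(P_{\hat\nu}(\cdot\mid Z_k),P_{\hat\nu}(\cdot\mid\hat Z_k)\big)\le cRt\gamma\Phi_k.
\end{equation}
This bound is pathwise, so it is unaffected by how feedback correlates $\phi_j$ with the noise.

\emph{Passing to outputs.} Let $Q,Q'$ be distributions on $\R^d$. Projecting $Q$ by $\Pi$ costs $\E_Q(\|X\|-R)_+$ in $d_W$. The projections of $Q$ and $Q'$ lie in a set of diameter $2R$, so they are within $2R\,\TV(Q,Q')$ of each other. Also $\|K-\hat K\|+\|\Lambda-\hat\Lambda\|\le c\gamma$, because these matrices are polynomial in the predictor and $\gamma\le1$. For $X\sim Q$, $X'\sim Q'$ and every $m_f$, it follows that
\begin{multline}\label{eq:output}
d_W\big(\mathcal L(Km_f+\Lambda X),\mathcal L(\hat Km_f+\hat\Lambda\Pi(X'))\big)\\
\le c\gamma(\|m_f\|+R)+\|\Lambda\|\big[\E_Q(\|X\|-R)_++2R\,\TV(Q,Q')\big].
\end{multline}
Take $Q=Q_k$ and $Q'=P_{\hat\nu}(\cdot\mid\hat Z_k)$. By \eqref{eq:lip}, the last bracket is at most $Y+cR^2t\gamma\Phi_k$. Inserting \eqref{eq:Y} and Lemma~\ref{lem:learn} gives \eqref{eq:contain}. None of the four excluded events depends on $u_f$. Theorem~\ref{thm:tract} now gives \eqref{eq:cert}.
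\end{proof}

\begin{Corollary}\label{cor:rates}
Suppose in addition that $\gamma(\alpha/4)=O(N^{-1/2})$, as under Lemma~\ref{lem:iv}. On the event constructed in the proof of Theorem~\ref{thm:main}, $\bar\varepsilon\le r_N(1+\|m_f\|+\Psi_N+\Phi_k)$, with the following rates.
\begin{enumerate}
\item[(a)] If $\E\exp(a\|\col(w_k,v_k)\|)<\infty$ for some $a>0$ and $R=\log^2N$, then $r_N=\tilde O(N^{-1/2})$.
\item[(b)] Under the $q$th moment alone, with $R=N^{1/(2q+s)}$, we have $r_N=\tilde O(N^{-(q-1)/(2q+n+2p)})$.
\end{enumerate}
\end{Corollary}
\begin{proof}
By \eqref{eq:onestep} and Lemma~\ref{lem:floor}, both $X_k$ and $\mu$ inherit the moment condition. Hence $\theta(R)\le ce^{-R/c}$ in case (a) and $\theta(R)\le cR^{1-q}$ in case (b). As $s\ge2$, every other coefficient in $\bar\varepsilon$ is $\tilde O(R^{1+s/2}N^{-1/2})$. Substituting $R$ gives the rates.
\end{proof}

\begin{remark}\label{rem:dither}
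For any stabilizable $(A,B)$, Assumption~\ref{as:gauss} can be enforced whatever the noise distribution. Add independent Gaussian dither of covariance $\sigma_0^2I$ at the actuators and the sensors, offline and online, without revealing it to the controller. Then $\Gamma_w=\sigma_0[B\ \ 0]$ and $\Gamma_v=\sigma_0[D\ \ I]$, and the rank condition is the Hautus test. Future sensor dither is centered and independent of the history and of the planned physical output. By Jensen's inequality, \eqref{eq:cert} also holds for the physical output, given the dithered history.
\end{remark}

\begin{remark}
The guarantee holds for each $k$ separately, with constants that do not depend on $k$. It implies that the probability of returning a feasible plan whose output violates $h\le0$ is at most $\alpha+\beta$. Like the constant in \cite{source}, $c$ cannot be evaluated without prior bounds. It depends on the noise only through $\Gamma$, $\sigma$ and a bound on the first moment, and it can be very large for small $\sigma$.
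\end{remark}

For the shifted distribution of \cite{source}, Assumption~\ref{as:gauss} is not needed.

\begin{Theorem}\label{thm:shift}
Let Assumptions~\ref{as:obs} and~\ref{as:pred} hold. Apply Section~\ref{sec:construction} with $t=0$, $s=n+p$, $R=N^{1/(q(s+2))}$ and $\sigma=R^{1-q}$, after adding independent $\mathcal N(0,\sigma^2I)$ vectors to the stored offline residuals. With probability at least $1-\alpha$, for all $m_f$, the center is within $d_W$-distance
\[
c\log^c(N/\alpha)\Big[\gamma(\tfrac\alpha2)\big(\|m_f\|+N^{\frac1{s+2}}(1+\Psi_N)\big)+N^{-\frac{1-1/q}{n+p+2}}\Big]
\]
of $\PP^\circ_{m_f}$. If $\gamma(\alpha/2)=O(N^{-1/2})$, this is $\tilde O(N^{-(1-1/q)/(n+p+2)})(1+\|m_f\|+\Psi_N)$.
\end{Theorem}
\begin{proof}
By \eqref{eq:onestep}, the perturbed true residuals have the form \eqref{eq:model} with $e_k^{(j)}=G_j\col(w_k,v_k)$. This $\mu$ is carried by a subspace of dimension at most $n+p$, so Lemma~\ref{lem:learn} applies at level $\alpha/2$. We have $d_W(\mathcal L(X_k),P_\mu)\le\sigma\sqrt d$, and the tail terms for $\mu$ and $P_\mu$ are at most $cR^{1-q}$, uniformly in $\sigma\le1$. Apply \eqref{eq:output} with $Q=P_\mu$ and $Q'=P_{\hat\nu}$. The bound follows from $R/\sigma=N^{1/(s+2)}$ and $R(R/\sigma)^{s/2}N^{-1/2}=R^{1-q}=\sigma$. The last claim uses $s\ge2$.
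\end{proof}

\subsection{Lower Bounds}

Take $T_p=2$, $T_f=1$, zero initial states, and the controllable and observable plant
\begin{equation}\label{eq:example}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1/2\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad D=1.
\end{equation}
Here $y_k=u_k+\frac12u_{k-2}+\xi_k$ with $\xi_k=w_{k-1,1}+w_{k-2,2}+v_k$.

\begin{Theorem}\label{thm:lower}
For the plant \eqref{eq:example}, fix $T$, $k\ge3$, causal offline and online input rules, and any rule that computes a center $\hat\PP$ from the information at time $k$.
\begin{enumerate}
\item[(a)] Let $\delta=1/(3\sqrt{T+k})$. For $w_k=0$ and one of the two distributions $v_k\sim\mathcal N(\pm\delta,1)$, both of which satisfy Assumption~\ref{as:gauss}, we have $\PP\{d_W(\PP_{k,0},\hat\PP)\ge\delta\}\ge1/3$.
\item[(b)] For some noise distribution with $v_k=0$ and $w_k\in[-1,1]^2$, we have $\PP\{d_W(\PP_{k,0},\hat\PP)\ge1\}\ge1/3$.
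\end{enumerate}
Both bounds already hold for the error of any estimate of the mean of $\PP_{k,0}$.
\end{Theorem}
\begin{proof}
The distance $d_W$ dominates the difference of the means, so it suffices to treat the mean.

(a) The observations are a function of $T+k$ noise values and of independent random numbers. By Pinsker's inequality, their two distributions are within total variation $\delta\sqrt{T+k}=1/3$. The events that the estimate is less than $\delta$ away from $\frac12u_{k-2}+\delta$ and from $\frac12u_{k-2}-\delta$ are disjoint. The two success probabilities therefore sum to at most $4/3$.

(b) Let $M=3(T+k)$ and let $w_{j,1}$ be uniform on $\{0,1/M,\dots,(M-1)/M\}$. Set $w_{j,2}=\varsigma(w_{j,1})$ for a function $\varsigma$ with values $\pm1$. The fractional part of $\xi_{k-1}$ equals $w_{k-2,1}$. Hence the conditional mean is $\frac12u_{k-2}+\E w_{0,1}+\varsigma(w_{k-2,1})$. Now draw the values of $\varsigma$ as independent fair signs. The observations involve $\varsigma$ only at fewer than $T+k$ other noise draws. With probability at least $2/3$, the point $w_{k-2,1}$ differs from all of them. Its sign is then independent of the observations, and the estimate errs by at least $1$ with conditional probability at least $1/2$. Some fixed $\varsigma$ therefore has failure probability at least $1/3$.
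\end{proof}

At the first control step $T+k=O(N)$, so Corollary~\ref{cor:rates}(a) is optimal in $N$ up to logarithms. We do not claim that the exponents in Corollary~\ref{cor:rates}(b) and Theorem~\ref{thm:shift} are optimal.

\section{Numerical Example}\label{sec:example}

The following example is evaluated in closed form. In \eqref{eq:example}, let $w_{k,1}$ equal $-1,0,1$ with probabilities $0.05,0.9,0.05$. Let $w_{k,2}=10w_{k,1}^2-1$, and let $v_k\sim\mathcal N(0,0.1^2)$ independently. Take $f_1=0$, $f_2(y)=-y$, $h(y)=y$, $\beta=0.2$ and $\mathcal U=\R$. The offline input is white Gaussian noise. We consider the first control step after a warm-up with zero input.

The two components of $w_k$ are centered and uncorrelated, so $\{\xi_k\}$ is white. Least squares is then consistent, and the radius of \cite{source} can be taken to tend to zero. The CVaR of $w_{k-1,1}+w_{k-2,2}$ is $(0.9-0.055)/0.2=4.225$, and that of $v_k$ is below $0.14$. The CVaR of $\xi_k$ is thus a number $c_*\in[4.225,4.365]$. As $N\to\infty$, the controller of \cite{source} produces $y_k=\xi_k-c_*$, which has expected cost $c_*$.

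Rounding $\xi_{k-1}$ to the nearest integer reveals $w_{k-2,2}$ unless $|v_{k-1}|\ge0.5$, an event of probability below $6\cdot10^{-7}$. On about $10\%$ of the histories, the measurements therefore announce that $w_{k-2,2}=9$. The constraint is then violated with conditional probability close to one. So for $\alpha=0.05$ and large $N$, the CVaR conclusion of \cite[Theorem~3]{source} fails if it is read conditionally on the measurements.

A controller that knows $Q_k$ meets the conditional constraint on every history, at expected cost $\E\,\CVaR(\xi_k\mid\F_k)$. The CVaR of $w_{k-1,1}$ is $0.25$. By subadditivity this cost is at most $0.25+0.14+10^{-4}<0.4$, where the last term covers the event $|v_{k-1}|\ge0.5$. By Theorem~\ref{thm:tract} and Corollary~\ref{cor:rates}(a), the input computed by \eqref{eq:program} is within $\tilde O(N^{-1/2})$ of this controller's input with probability at least $1-\alpha$.

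\section{Conclusion}

For noise with a Gaussian component, we extended the cost and constraint guarantees of \cite{source} to the output distribution conditioned on the whole closed-loop history. With an exponential moment and a predictor error of order $N^{-1/2}$, the radius is of order $N^{-1/2}$ up to logarithms for every fixed horizon, and this order is optimal. An efficient replacement for the search \eqref{eq:select}, the optimal exponent under heavy tails, and recursive feasibility remain open.

\appendix

\section{Proof of Lemma~\ref{lem:floor}}\label{app:floor}

\emph{Residual filter.} Let $z$ act as the forward shift, and write $z^\ell\xi=a(z)y-b(z)u$, where $a(z)=\sum_{i\le\ell}a_iz^i$ and $a_\ell=I$. The residual vanishes on free responses, so $\sum_ia_iCA^i=0$. Therefore
\[
a(z)C=\sum_ia_iC(z^iI-A^i)=\pi(z)(zI-A)
\]
for a polynomial matrix $\pi$ of degree below $\ell$. By \eqref{eq:plant}, $ay=\pi(Bu+w)+a(Du+v)$. The residual vanishes on all noise-free trajectories, so $b=\pi B+aD$ and $z^\ell\xi=\pi w+av$. This proves \eqref{eq:onestep}, with $G_0=[0\ \ I]$, from Assumption~\ref{as:obs} alone.

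\emph{Zeros.} We claim that $\mathcal G(\zeta)=\sum_jG_j\Gamma\zeta^j$ has full row rank for $|\zeta|\le1$. The argument extends the zero-location property of minimum-norm predictors \cite{kumaresan}. At zero, $\mathcal G(0)=\Gamma_v$. Suppose that $\rho\,\mathcal G(1/z_0)=0$ for a complex row $\rho\ne0$ and $|z_0|\ge1$. Then $\rho[\pi(z_0)\ \ a(z_0)]$ annihilates the block matrix of Assumption~\ref{as:gauss}, so it is zero. Hence $\rho[\pi\ \ a]=(z-z_0)[\tilde\pi\ \ \tilde a]$, where $\tilde aC=\tilde\pi(zI-A)$ and $\tilde a\neq0$.

The row $r=[-\tilde\pi B-\tilde aD\ \ \tilde a]$ has degree below $\ell$ and annihilates every noise-free trajectory $\col(u,y)$. Its coefficients thus define a functional of $\phi_k$ that vanishes on $V$. The rows of $\Theta$ lie in $V$, so the coefficient vectors of $r$ and of $\rho[-b\ \ a]=(z-z_0)r$ are orthogonal. This gives $\langle zr,r\rangle=z_0\|r\|^2$. The coefficient vectors of $zr$ and $r$ have equal norms and are not proportional. The Cauchy--Schwarz inequality gives $|z_0|<1$, a contradiction.

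\emph{Toeplitz bound.} The greatest common divisor $\Delta$ of the $p\times p$ minors of $\mathcal G$ has no zero in the closed unit disc. B\'ezout's identity and the adjugate formula give a polynomial matrix $\mathcal X$ with $\mathcal G\mathcal X=\Delta I$. The lower triangular Toeplitz matrix $\mathcal T'$ of $\mathcal X/\Delta$ satisfies $\mathcal T\mathcal T'=I$ and $\|\mathcal T'\|\le\max_{|\zeta|=1}\|\mathcal X/\Delta\|$. Since $\|x\|\le\|\mathcal T'\|\|\mathcal T^\top x\|$, the first claim follows.

\emph{Representation.} Extend the noise to all integer times. On every finite window, the Gaussian process $\sum_jG_j\Gamma g_{k-j}$ has covariance at least $\mathcal T\mathcal T^\top\succeq\sigma^2I$. It is therefore distributed as $U_k+\sigma\eta_k$, where $U$ is a stationary centered Gaussian process, independent of $\eta$, with no correlation beyond lag $\ell$. Its innovations $\iota_k=U_k-\E[U_k\mid U_j,\,j<k]$ are i.i.d.\ in $\R^p$. As $U_k$ is orthogonal to all $U_j$ with $j<k-\ell$, we have $U_k=\sum_{j\le\ell}H_j\iota_{k-j}$ for fixed matrices $H_j$. Take $e_k^{(j)}=G_j\omega_k+H_j\iota_k$. \qed

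\section{Proof of Theorem~\ref{thm:tract}}\label{app:tract}

Condition on $\F_k$. Give $z\in N^{-1}\mathbb Z^d$ the weight $\pi_z=(3N)^{-d}e^{-\|z\|_1}$. These weights sum to at most one. For $f\in\{f_2/L_{\rm obj},h/L_{\rm con}\}$, the variable $f(z+\hat\xi_f)$ lies in an interval of length $2R\|\hat\Lambda\|$. Its true and empirical distribution functions satisfy $\PP\{\sup|F-F_N|>x\}\le2e^{-2Nx^2}$ \cite{massart}. By a union bound, with probability at least $1-\alpha$, for both $f$ and all $z$,
\[
d_W(F,F_N)=\int|F-F_N|\le2R\|\hat\Lambda\|\sqrt{\frac{\log(4/(\alpha\pi_z))}{2N}}.
\]
Round $\hat Km_f$ toward zero to a grid point $z$. This changes the distance by at most $2\sqrt d/N$. Moreover, $\log(4/(\alpha\pi_z))\le d\log(12N/\alpha)+\|\hat Km_f\|_1$ and $R\|\hat\Lambda\|\ge1$. So the distributions of $f$ under the center and under $\hat Q$ are within $\varepsilon_0$. Those under $Q$ and $\hat Q$ are then within $\bar\varepsilon$. On the real line, the mean is $1$-Lipschitz and CVaR is $1/\beta$-Lipschitz in $d_W$, which gives both inequalities. Finally, the constraint in \eqref{eq:program} implies $\CVaR_{\hat Q}(h)+L_{\rm con}\bar\varepsilon/\beta\le0$. \qed

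\section{Proof of Lemma~\ref{lem:iv}}\label{app:iv}

We drop the superscript $d$. Put $\mathbf u_j=u_{[j-\ell-n,j]}$, and let $\langle a\rangle$ be the average of $a_j\zeta_{[j-\ell-n,j]}^\top$ over $\ell+n<j\le T$. Observability gives $n_V:=\dim V=n+m(\ell+1)$. With $[\cdot]_{n_V}$ denoting the singular value decomposition truncated to rank $n_V$, define
\begin{equation}\label{eq:iv}
\hat\Theta=\langle y\rangle\langle\mathbf u\rangle^{\dagger}\big[\langle\phi\rangle\langle\mathbf u\rangle^{\dagger}\big]_{n_V}^\dagger.
\end{equation}
Write $\phi_j=\mathcal M\mathbf u_j+\chi_j$, where $\chi_j$ is linear in $x_{j-\ell-n}$ and in the noise of the window. By controllability, $\mathcal M$ has range $V$.

Use the filtration generated by the initial state, the entire noise sequence and the past of $\zeta$. For $0\le i\le\ell+n$, the products $\chi_j\zeta_{j-i}^\top$ and $\xi_j\zeta_{j-i}^\top$ are martingale differences with bounded second moments. Hence $\langle\chi\rangle$ and $\langle\xi\rangle$ are $O_\PP(N^{-1/2})$. By the same argument and the law of large numbers, the blocks of $\langle\mathbf u\rangle$ above the diagonal tend to zero and its diagonal blocks tend to $I$, in probability. The remaining blocks are bounded in mean. Thus $\det\langle\mathbf u\rangle\to1$ in probability and $\langle\mathbf u\rangle^{\dagger}=O_\PP(1)$.

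It follows that $\langle\phi\rangle\langle\mathbf u\rangle^{\dagger}=\mathcal M+O_\PP(N^{-1/2})$ and $\langle y\rangle\langle\mathbf u\rangle^{\dagger}=\Theta\mathcal M+O_\PP(N^{-1/2})$. The map $[\cdot]_{n_V}^\dagger$ is smooth near a matrix of rank $n_V$, and $\Theta\mathcal M\mathcal M^\dagger=\Theta$. Therefore $\hat\Theta-\Theta=O_\PP(N^{-1/2})$. \qed

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

Let $\varphi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$. We use $L\le c\log^2N$ throughout.

\emph{Approximation.} We use the moment-matching method for Gaussian mixtures \cite{ghosal,zhang}. Move the mass of $\mu$ outside the ball of radius $R$ to the origin. Partition $\R^{\bar p}$ into cubes of diameter $\sigma'$. The cubes that meet the support lie in a box with at most $s$ sides of length $2(R+\sigma')$ and all other sides of length $2\sigma'$. Comparing volumes, there are at most $(2\sqrt{\bar p})^{\bar p}(1+R/\sigma')^s$ of them. By Carath\'eodory's theorem, the measure in each cube can be replaced by at most $\lambda^{\bar p}$ atoms, in the closed cube and in the ball, with the same moments of total degree below $\lambda$. This uses at most $S$ atoms.

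A derivative of order $\lambda$ of $\varphi_{\sigma'}$ along a unit vector has $L^1$ norm at most $\sigma'^{-\lambda}\sqrt{\lambda!}$, since the Hermite polynomial of degree $\lambda$ has second moment $\lambda!$. Expand $e\mapsto\varphi_{\sigma'}(\cdot-e)$ about the center of its cube. The Taylor remainder of order $\lambda$ has $L^1$ norm at most $2^{-\lambda}\le c/N$, and the lower-order terms agree by moment matching. Now round the atoms toward zero onto the grid, and round the weights while keeping their sum equal to one. This changes the smoothed measure by at most $c/N$. We obtain $\nu_0\in\mathcal C$ with
\[
\TV(\mu*\varphi_{\sigma'},\nu_0*\varphi_{\sigma'})\le\mu(\|e\|>R)+c/N.
\]
Because $(\ell+1)\sigma'^2=\sigma^2$, the distribution $P_\nu$ is the image of $(\nu*\varphi_{\sigma'})^{\otimes(L+\ell)}$ under a fixed linear map. Hence
\begin{equation}\label{eq:approx}
\TV(P_\mu,P_{\nu_0})\le(L+\ell)\big(\mu(\|e\|>R)+c/N\big).
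\end{equation}
Counting atoms and weights, and using $R/\sigma\le N$, gives $\log|\mathcal C|\le cS\log N$.

\emph{Tests.} The kernel $\kappa$ is of de la Vall\'ee Poussin type. See \cite{chae} for related comparisons between total variation and Lipschitz tests for smooth densities. Its Fourier transform is the indicator of $[-(\bar d+1)\Omega,(\bar d+1)\Omega]$ convolved with the uniform density on $[-\bar d\Omega,\bar d\Omega]$. It equals one on $[-\Omega,\Omega]$ and vanishes beyond $(2\bar d+1)\Omega$. The Cauchy--Schwarz inequality and $\int\sin^2(ax)x^{-2}dx=\pi a$ give $\|\kappa\|_1\le(1+1/\bar d)^{1/2}$, so $\|\kappa\|_1^{\bar d}\le2$. Bernstein's inequality for band-limited functions gives $\|\kappa'\|_1\le(2\bar d+1)\Omega\|\kappa\|_1$. Every test therefore satisfies
\begin{equation}\label{eq:tests}
|\psi_{\nu\nu'}|\le2,\qquad \operatorname{Lip}(\psi_{\nu\nu'})\le2\sqrt{\bar d}\,(2\bar d+1)\lambda/\sigma.
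\end{equation}

In one dimension let $f=\varphi_\sigma-\kappa*\varphi_\sigma$. By scaling, $\|f\|_1$ does not depend on $\sigma$, so take $\sigma=1$. The Fourier transform $\hat f(x)$ vanishes for $|x|\le\lambda$, and $|\hat f(x)|+|\hat f'(x)|\le(2+|x|)e^{-x^2/2}$ almost everywhere. Thus $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2\le ce^{-\lambda}$. Each $p_\nu$ is a mixture of translates of $\varphi_\sigma$. Telescoping over the coordinates gives $\|p_\nu-\kappa^{\otimes\bar d}*p_\nu\|_1\le c\bar de^{-\lambda}\le c/N$. Since $\kappa$ is even, all $\nu,\nu'\in\mathcal C$ satisfy
\begin{equation}\label{eq:norming}
\|P_\nu-P_{\nu'}\|_*\ge\int\psi_{\nu\nu'}(p_\nu-p_{\nu'})\ge2\TV(P_\nu,P_{\nu'})-c/N.
\end{equation}

\emph{Concentration.} Let $\bar P_N$ be the empirical distribution of the Hankel columns of the true residuals. Each column has distribution $P_\mu$. Columns in one residue class modulo $L+\ell$ are independent. Apply Hoeffding's inequality to each class and each test, and sum over the classes. With probability at least $1-\alpha$,
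\[
\|\bar P_N-P_\mu\|_*\le c\sqrt{\frac{L+\ell}{N}\log\frac{2(L+\ell)|\mathcal C|^2}{\alpha}}.
\]
Also $\hat\xi_j-\xi_j=(\Theta-\hat\Theta)\phi_j^d$. The average distance between true and estimated columns is therefore at most $\sqrt L\,\|\Theta-\hat\Theta\|\Psi_N$. By \eqref{eq:tests}, on every realization,
\[
\|\hat P_N-\bar P_N\|_*\le c\log^c(N)\,\|\Theta-\hat\Theta\|\Psi_N/\sigma.
\]

\emph{Selection.} By \eqref{eq:norming} and \eqref{eq:select},
\begin{align*}
\TV(P_{\hat\nu},P_{\nu_0})&\le\|\hat P_N-P_{\nu_0}\|_*+c/N\\
&\le\|\hat P_N-\bar P_N\|_*+\|\bar P_N-P_\mu\|_*+4\TV(P_\mu,P_{\nu_0})+c/N.
\end{align*}
Combining the last three displays with \eqref{eq:approx} and the bound on $\log|\mathcal C|$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:forget}}\label{app:forget}

We couple two copies of the hidden noise given the observations, as in the filter stability analysis of \cite{douc}. The exchange of two independent copies is borrowed from disagreement percolation \cite{berg}.

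\emph{Reduction to a chain.} Let $\mathcal H$ be generated by $\mathcal D$, $x_0$, the controller's random numbers, and all $\omega_j,g_j$ with $j<k-t$. By \eqref{eq:onestep} and causality,
\begin{equation}\label{eq:sandwich}
\sigma(Z_k)\subseteq\F_k\subseteq\mathcal H\vee\sigma(Z_k).
\end{equation}
Split the times from $k-t$ onward into blocks of length $\ell$, enough to cover the horizon. Let $Z^i$ stack the residuals in block $i$, so that $Z:=Z_k=\col(Z^1,\dots,Z^\lambda)$.

The contribution of $\{g_j\}_{j\ge k-t}$ to these residuals has covariance $\mathcal T\mathcal T^\top\succeq\sigma^2I$ and is independent of $\mathcal H$ and $\omega$. Without changing the joint distribution of the history and the future residuals, write it as $U+\sigma\eta$ with independent Gaussian terms and $\eta$ standard. Nonadjacent blocks of $U$ are uncorrelated. By Gram--Schmidt orthogonalization, each block of $U$ is its own innovation plus a linear function of the preceding innovation. Both terms have second moments bounded by that of the block. Adding the contributions of $\omega$ gives
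\[
Z^i=a_i+b_{i-1}+\sigma\eta^i.
\]
Here $E_0:=b_0$ is an $\mathcal H$-measurable function of the online noise. The pairs $E_i=(a_i,b_i)$ and the vectors $\eta^i$, $i\ge1$, are mutually independent and independent of $\mathcal H$. All their first moments are at most $c$.

The future $X_k$ is a function of $b_\lambda$ and of $(E_i,\eta^i)_{i>\lambda}$. By \eqref{eq:sandwich}, convexity of total variation and its contraction under kernels, it suffices to bound
\[
\Delta:=\E\,\TV\big(\mathcal L(b_\lambda\mid b_0,Z),\mathcal L(b_\lambda\mid Z)\big).
\]
The variables in $\Delta$ are independent of $\mathcal D$ and do not involve the controller.

\emph{Marks.} For $1\le i\le\lambda$, let $\chi_i$ be the indicator that $\|Z^i\|$, $\|a_i\|$ and $\|b_{i-1}\|$ are all at most $r_0$. By Markov's inequality, a constant $r_0$ ensures $\PP\{\chi_i=0\}\le1/8$. Put $\epsilon=\exp(-9r_0^2/(2\sigma^2))$ and
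\[
W_i=\exp\big(-\|Z^i-a_i-b_{i-1}\|^2/(2\sigma^2)\big)\in[\epsilon\chi_i,1].
\]
Given $Z$ and $E=(E_0,\dots,E_\lambda)$, draw independent marks $M_i\in\{0,1\}$ that equal one with probability $\epsilon\chi_i/W_i\ge\epsilon\chi_i$. Given $Z$, the distribution of $(E,M)$ is proportional to the product prior of $E$ times
\[
\prod_{i:M_i=1}\epsilon\chi_i\prod_{i:M_i=0}(W_i-\epsilon\chi_i).
\]
For fixed $Z$, the factor $\chi_i$ is a function of $E_{i-1}$ times a function of $E_i$. So given $Z$ and $M_i=1$, the left part $(E_{<i},M_{<i})$ and the right part $(E_{\ge i},M_{>i})$ are independent.

\emph{Exchange.} Let $(E',M')$ be a conditionally independent copy of $(E,M)$ given $Z$. Let $I$ be the first index with $M_I=M_I'=1$, and $I=\infty$ if there is none. The event $\{I=i\}$ does not involve the right parts at $i$. Exchanging the two right parts on this event therefore preserves the joint distribution. Thus $(Z,b_0,b_\lambda)$ and $(Z,b_0,b_\lambda')$ have the same distribution on $\{I<\infty\}$. The total variation between their full distributions equals $\Delta$, so $\Delta\le\PP\{I=\infty\}$.

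\emph{Counting.} The $n_0=\lfloor\lambda/2\rfloor$ indicators $\chi_i$ with even $i$ are independent. By Hoeffding's inequality, more than a quarter of them vanish with probability at most $e^{-n_0/32}$. The same holds for the copy, because $(Z,E')$ is distributed as $(Z,E)$. Outside these two events, at least $n_0/2$ indices have $\chi_i=\chi_i'=1$. Given $(Z,E,E')$, each such index carries both marks with probability at least $\epsilon^2$, independently of the others. Hence
\[
\Delta\le2e^{-n_0/32}+(1-\epsilon^2)^{n_0/2}\le ce^{-\lambda/c}.
\]
This proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{berg} J.~van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Communications in Mathematical Physics}, 152, 1993.

\bibitem{chae} M.~Chae and S.~G. Walker. Wasserstein upper bounds of the total variation for smooth densities. \emph{Statistics \& Probability Letters}, 163, 2020.

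\bibitem{deepc} J.~Coulson, J.~Lygeros, and F.~D\"orfler. Data-enabled predictive control: In the shallows of the DeePC. In \emph{European Control Conference}, 2019.

\bibitem{drdeepc} J.~Coulson, J.~Lygeros, and F.~D\"orfler. Distributionally robust chance constrained data-enabled predictive control. \emph{IEEE Transactions on Automatic Control}, 67(7), 2022.

\bibitem{douc} R.~Douc, E.~Moulines, and Y.~Ritov. Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach. \emph{Electronic Journal of Probability}, 14, 2009.

\bibitem{trim} A.~Esteban-P\'erez and J.~M. Morales. Distributionally robust stochastic programs with side information based on trimmings. arXiv:2009.10592.

\bibitem{spc} W.~Favoreel, B.~De Moor, and M.~Gevers. SPC: Subspace predictive control. \emph{IFAC Proceedings Volumes}, 32(2), 1999.

\bibitem{gao} R.~Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. \emph{Operations Research}, 71(6), 2023.

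\bibitem{ghosal} S.~Ghosal and A.~W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics}, 29(5), 2001.

\bibitem{han} Y.~Han, T.~Jiang, and Y.~Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

\bibitem{kannan} R.~Kannan, G.~Bayraksan, and J.~R. Luedtke. Residuals-based distributionally robust optimization with covariate information. arXiv:2012.01088.

\bibitem{kumaresan} R.~Kumaresan. On the zeros of the linear prediction-error filter for deterministic signals. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 31(1), 1983.

\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.

\bibitem{sasfi} A.~Sasfi, A.~Padoan, I.~Markovsky, and F.~D\"orfler. Gaussian behaviors and stochastic data-driven control. arXiv:2607.15949, 2026.

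\bibitem{iv} T.~S\"oderstr\"om and P.~Stoica. \emph{Instrumental Variable Methods for System Identification}. Springer, 1983.

\bibitem{teutsch} J.~Teutsch and M.~Leibold. Stochastic data-driven predictive control of linear systems with sub-Gaussian disturbances using causal predictors. arXiv:2609.26416, 2026.

\bibitem{source} M.~Urkmez and S.~Heshmati-Alamdari. Distributionally robust data-driven predictive control for stochastic LTI systems. arXiv:2605.07589, 2026.

\bibitem{yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13(2), 1985.

\bibitem{zhang} C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. \emph{Statistica Sinica}, 19, 2009.

\end{thebibliography}
\end{document}
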